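# Extension of Every Continuous NCP Function to Symmetric Cones: Smoothness, Growth and Coerciveness

Claude

*Autonomous unpublished manuscript*

**Abstract** Complementarity functions for the symmetric cone complementarity problem have mostly been derived from NCP functions one family at a time. We give a single explicit formula, with a parameter $\mu\in[0,\infty]$, that extends every continuous NCP function to a complementarity function on every symmetric cone. The extension inherits local Lipschitz continuity, semismoothness and strong semismoothness for all $\mu$, and continuous differentiability of every order for $\mu>0$. For $\mu=0$, its best nondecreasing lower bound in terms of the natural residual is exactly that of the NCP function on the orthant of the same rank. For finite $\mu$, this holds up to a shift of the residual proportional to $\mu$. Lower bounds by the $p$th power of the natural residual carry over for all $\mu$ with the optimal constant, provided that $p\ge1$ if the NCP function changes sign and $p\ge2$ otherwise. For finite $\mu$, and under scalar growth conditions on the NCP function, the resulting merit function is coercive for mappings with the uniform Jordan P-property, for linear $R_0$ problems, and for strictly feasible monotone problems.

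**Keywords** Symmetric cone complementarity problem · Jordan algebra · NCP function · Semismoothness · Growth behavior · Coerciveness

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $q$, with Jordan product $\circ$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For a continuous mapping $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0.\tag{1}$$

When $\mathbb V=\mathbb R^q$ with the componentwise product, this is the nonlinear complementarity problem (NCP). Second-order cone and semidefinite complementarity problems are further special cases.

A standard approach to (1) is to solve $\Phi(\zeta,F(\zeta))=0$, or to minimize the squared norm of the left-hand side. Here $\Phi:\mathbb V\times\mathbb V\to\mathbb V$ is a *complementarity function*, which means that

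$$\Phi(x,y)=0\iff x\in\mathcal K,\ y\in\mathcal K,\ \langle x,y\rangle=0.\tag{2}$$

For $\mathbb V=\mathbb R$ one speaks of an *NCP function*. The basic example is the natural residual

$$r(x,y):=x-(x-y)_+=\tfrac12\big(x+y-|x-y|\big),\tag{3}$$

which is the minimum function when $\mathbb V=\mathbb R$.

Many NCP functions are known [1, 2], and their passage to other cones has proceeded case by case. Tseng [3] treated several merit functions for the semidefinite cone. For symmetric cones, Gowda, Sznajder and Tao [4] treated the natural residual and the Fischer–Burmeister function, and Kong and Xiu [5] the Evtushenko–Purtov (EP) functions. Kong, Tunçel and Xiu extended the implicit Lagrangian [6] and, answering a question of Tseng, Mangasarian's class [7].

The study of growth has followed the same pattern. Tseng [8] bounded the common NCP merit functions from below by powers of the natural residual. Pan and Chen [9] extended part of his work to symmetric cones by proving coerciveness results for the EP and implicit Lagrangian merit functions. Bi, Pan and Chen [10] then compared the Fischer–Burmeister function with the natural residual.

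The general question behind these papers is whether an arbitrary NCP function has a counterpart on symmetric cones with the same properties. The closest work is that of Chang, Yang, Nguyen and Chen [11], who give ways of writing down complementarity functions from NCP functions; see also [2]. To our knowledge, no construction has been shown to preserve the smoothness and growth of an arbitrary NCP function $\phi$. The difficulty is that $x$ and $y$ need not share a Jordan frame, so that $\phi(x,y)$ has no evident meaning.

Our starting point is the first EP function of [5, 9],

$$\phi_\alpha(x,y)=-x\circ y+\frac1{2\alpha}\big[(x+y)_-\big]^2,\qquad0<\alpha\le1.\tag{4}$$

Since $4\,x\circ y=(x+y)^2-(x-y)^2$, this function is assembled from spectral functions of $x-y$ and $x+y$. This suggests decomposing those two elements instead of $x$ and $y$. If $x-y=\sum_i\lambda_ic_i$ and $(x+y)/2=\sum_j\sigma_jd_j$ are spectral decompositions, we put

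$$\Phi_\infty(x,y):=\sum_{i,j}\phi\big(\sigma_j+\lambda_i/2,\ \sigma_j-\lambda_i/2\big)\,c_i\circ d_j.\tag{5}$$

Using a smoothed natural residual in place of $(x+y)/2$ gives a family $\Phi_\mu$, $0\le\mu\le\infty$. Each member is evaluated from two spectral decompositions. For every continuous NCP function $\phi$ and every $\mathbb V$, the exceptional algebra included, we prove the following.

(a) $\Phi_\mu$ is a continuous complementarity function, and it agrees with $\phi$ on pairs with a common Jordan frame (Theorem 3.1).

(b) $\Phi_\mu$ is locally Lipschitz, semismooth or strongly semismooth exactly when $\phi$ is. For $\mu>0$ the same holds for the classes $C^k$ and $C^{k,1}$ (Theorem 4.1).

(c) The best nondecreasing lower bound for $\|\Phi_0\|$ in terms of $\|r\|$ is the same on $\mathbb V$ as on $\mathbb R^q$. For finite $\mu$, the two bounds differ by a shift of at most $\mu\sqrt q/2$ in the residual (Theorem 5.1). Power bounds of order $p$ carry over for all $\mu$ with the optimal constant, where $p\ge1$ if $\phi$ changes sign and $p\ge2$ otherwise (Theorem 5.2).

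(d) For finite $\mu$, scalar growth conditions on $\phi$ make the merit function coercive in three cases: under the uniform Jordan P-property, for linear $R_0$ problems, and for strictly feasible monotone problems (Theorems 6.1 and 6.2).

(e) If $\phi$ changes sign and satisfies suitable derivative conditions, the Jacobian at a strictly complementary solution is nonsingular exactly when that of the natural residual is (Theorem 7.1). For smooth, strictly feasible monotone problems, there is a continuation path with nonsingular Jacobians (Theorem 7.2).

For matrices, (5) is the symmetric part of a function of two noncommuting operators, as studied through double operator integrals [12, 13]. The weights $\langle c_i,d_j\rangle$ in our estimates are familiar from the Hoffman–Wielandt argument and from Nussbaum and Szkoła [14]. A different reduction of two-matrix inequalities to the commutative case is due to Heinävaara [15]. Statement (b) rests on two-variable versions of known results for Löwner operators [16, 17]. What we add is a choice of variables in which the natural residual is a sum of a function of the first variable and a function of the second. This choice lets the calculus preserve zero sets and lower bounds.

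Throughout, $\|\cdot\|$ is the norm of the trace inner product, and $e$ is the unit element. We write $x_+$ and $x_-$ for the projections of $x$ onto $\mathcal K$ and $-\mathcal K$, so that $x=x_++x_-$ and $|x|=x_+-x_-$. A mapping is of class $C^{k,1}$ if its $k$th derivative is locally Lipschitz.

## 2 Preliminaries

The facts on Jordan algebras used below can be found in [18]. Every $u\in\mathbb V$ has a spectral decomposition $u=\sum_{i=1}^q\lambda_ic_i$, where the Jordan frame $\{c_i\}$ is an orthonormal family of idempotents with sum $e$. For $f:\mathbb R\to\mathbb R$, the Löwner operator is $f(u):=\sum_if(\lambda_i)c_i$. The operator $\mathcal L(u)v:=u\circ v$ is self-adjoint, and $\|u\circ v\|\le\|u\|\|v\|$. If $u$ and $v$ have a common Jordan frame, then $\mathcal L(u)$ and $\mathcal L(v)$ commute.

We use the polarized quadratic representation

$$Q(u,v):=\mathcal L(u)\mathcal L(v)+\mathcal L(v)\mathcal L(u)-\mathcal L(u\circ v).$$

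For every $h\in\mathbb V$ we have $Q(h,h)\mathcal K\subseteq\mathcal K$. The derivative of $u\mapsto u^{-1}$ is $-Q(u^{-1},u^{-1})$.

Any complete system $\{c_i\}$ of orthogonal idempotents, primitive or not, induces an orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le l}\mathbb V_{il}$, where we write $\mathbb V_{li}=\mathbb V_{il}$. The eigenspaces of $\mathcal L(c_i)$ for the eigenvalues $1$ and $1/2$ are $\mathbb V_{ii}$ and $\bigoplus_{l\ne i}\mathbb V_{il}$, respectively. We denote the components of $h$ by $h_{il}$.

The natural residual is a complementarity function [4, Proposition 6]. With $z=x-y$ and $r=r(x,y)$, we have

$$x=z_++r,\qquad y=-z_-+r,\qquad z_+\circ z_-=0.\tag{6}$$

Let $H$ be a locally Lipschitz and directionally differentiable mapping between Euclidean spaces. Then $H$ is *semismooth* if and only if, at every $\bar v$,

$$H(v)-H(\bar v)-H'(v;v-\bar v)=o(\|v-\bar v\|)\quad\text{as }v\to\bar v.\tag{7}$$

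It is *strongly semismooth* if and only if (7) holds with $O(\|v-\bar v\|^2)$. See [19] and [20, Theorem 3.7] for the equivalence with the definition through generalized Jacobians. Both properties are stable under composition [21, Sect. 7.4].

**Definition 2.1**

(i) $F$ has the *uniform Jordan P-property* [22] if, for some $\rho>0$ and all $\zeta,\xi\in\mathbb V$,
$$\lambda_{\max}\big[(\zeta-\xi)\circ(F(\zeta)-F(\xi))\big]\ge\rho\|\zeta-\xi\|^2.$$

(ii) A linear transformation $L$ has the *$R_0$-property* if $r(\zeta,L\zeta)=0$ implies $\zeta=0$.

(iii) $F$ is *monotone* if $\langle\zeta-\xi,F(\zeta)-F(\xi)\rangle\ge0$ for all $\zeta,\xi\in\mathbb V$.

(iv) Problem (1) is *strictly feasible with margin* $\eta>0$ if $\hat\zeta-\eta e\in\mathcal K$ and $F(\hat\zeta)-\eta e\in\mathcal K$ for some $\hat\zeta$.

The P-property assumed for linear problems in [9] implies the $R_0$-property.

## 3 Construction of $\Phi_\mu$

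Let $u=\sum_i\lambda_ic_i$ and $v=\sum_j\sigma_jd_j$ be spectral decompositions. For $g:\mathbb R^2\to\mathbb R$, define an element of $\mathbb V$ and an operator on $\mathbb V$ by

$$g[u,v]:=\sum_{i,j}g(\lambda_i,\sigma_j)\,c_i\circ d_j,\qquad M_g(u,v):=\sum_{i,j}g(\lambda_i,\sigma_j)\,Q(c_i,d_j).\tag{8}$$

Collecting equal eigenvalues shows that neither depends on the choice of frames. For the same reason, any decompositions of $u$ and $v$ along complete systems of orthogonal idempotents may be used in (8). Note that $g[u,v]=M_g(u,v)e$. If $g(s,t)=f_1(s)f_2(t)$, then $g[u,v]=f_1(u)\circ f_2(v)$ and $M_g(u,v)=Q(f_1(u),f_2(v))$.

**Lemma 3.1** *Put $\omega_{ij}:=\langle c_i,d_j\rangle$, and let $f_1,f_2:\mathbb R\to\mathbb R$.*

(a) *The matrix $(\omega_{ij})$ is nonnegative, and its row and column sums equal $1$.*

(b) *The following identities hold:*
$$\langle g[u,v],f_1(u)+f_2(v)\rangle=\sum_{i,j}\omega_{ij}\,g(\lambda_i,\sigma_j)\big(f_1(\lambda_i)+f_2(\sigma_j)\big),\tag{9}$$
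$$\langle g[u,v],d_j\rangle=\sum_i\omega_{ij}\,g(\lambda_i,\sigma_j),\tag{10}$$
$$\|f_1(u)+f_2(v)\|^2=\sum_{i,j}\omega_{ij}\big(f_1(\lambda_i)+f_2(\sigma_j)\big)^2.\tag{11}$$

(c) *The operator $M_g(u,v)$ is self-adjoint, and its eigenvalues lie between the least and the greatest of the numbers $g(\lambda_i,\sigma_j)$. If $g(s,t)=\hat g(s,t)\big(f_1(s)+f_2(t)\big)$, then*
$$g[u,v]=M_{\hat g}(u,v)\big(f_1(u)+f_2(v)\big).$$

(d) *If $g$ is continuous near each point $(\lambda_i,\sigma_j)$, then $M_g$ and $g[\cdot,\cdot]$ are continuous at $(u,v)$.*

*Proof* Part (a) follows from the self-duality of $\mathcal K$ and from $\langle e,c_i\rangle=\langle e,d_j\rangle=1$.

(b) Associativity of the inner product gives
$$\langle c_i\circ d_j,c_l\rangle=\langle d_j,c_i\circ c_l\rangle,\qquad\langle c_i\circ d_j,d_l\rangle=\langle c_i,d_j\circ d_l\rangle.$$
The first expression is $\omega_{ij}$ for $l=i$ and zero otherwise. The second is $\omega_{ij}$ for $l=j$ and zero otherwise. This proves (9) and (10). Taking $g(s,t)=f_1(s)+f_2(t)$ in (9) gives (11).

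(c) For every $h\in\mathbb V$,
$$\langle h,Q(c_i,d_j)h\rangle=2\langle c_i\circ h,d_j\circ h\rangle-\langle c_i\circ d_j,h^2\rangle=\langle c_i,Q(h,h)d_j\rangle\ge0.$$
Thus the self-adjoint operators $Q(c_i,d_j)$ are positive semidefinite. Their sum is $Q(e,e)=I$, which gives the eigenvalue bounds. Moreover,
$$Q(c_i,d_j)f_1(u)=\big[\mathcal L(c_i)\mathcal L(f_1(u))-\mathcal L(f_1(u))\mathcal L(c_i)\big]d_j+d_j\circ\big(c_i\circ f_1(u)\big)=f_1(\lambda_i)\,c_i\circ d_j.$$
In the same way, $Q(c_i,d_j)f_2(v)=f_2(\sigma_j)\,c_i\circ d_j$. Multiplying by $\hat g(\lambda_i,\sigma_j)$ and summing proves the factorization.

(d) By (a) and (11), each eigenvalue of an element $u'$ lies within $\|u'-u\|$ of an eigenvalue of $u$. After multiplying $g$ by a cutoff function, we may therefore assume that it is continuous everywhere. If $g$ is a polynomial, then $M_g$ is a polynomial mapping. By (c), uniform approximation of $g$ by polynomials on a large square gives uniform approximation of $M_g$ near $(u,v)$. □

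We now choose the two variables. For $0\le\mu<\infty$, let $\kappa_\mu(s):=\sqrt{s^2+\mu^2}-\mu$, and let $\kappa_\infty:=0$. Put

$$\delta_\mu(s):=\tfrac12\big(|s|-\kappa_\mu(s)\big),\qquad w_\mu(x,y):=\tfrac12\big(x+y-\kappa_\mu(x-y)\big)=r(x,y)+\delta_\mu(x-y).\tag{12}$$

For finite $\mu$ we have $0\le\delta_\mu\le\mu/2$, and $\delta_\mu(s)\to\mu/2$ as $|s|\to\infty$. The endpoints of the family are $w_0=r$ and $w_\infty=(x+y)/2$. In between, $w_\mu$ is the Chen–Harker–Kanzow–Smale smoothing function up to a factor and an additive constant; see [23].

In the scalar case, $(a,b)\mapsto(a-b,w_\mu(a,b))$ is a homeomorphism of $\mathbb R^2$, with inverse

$$T_\mu(s,t):=\Big(t+\frac{\kappa_\mu(s)+s}2,\ t+\frac{\kappa_\mu(s)-s}2\Big).\tag{13}$$

**Definition 3.1** The *extension* of $\phi:\mathbb R^2\to\mathbb R$ with parameter $\mu\in[0,\infty]$ is

$$\Phi_\mu(x,y):=g\big[x-y,\ w_\mu(x,y)\big],\qquad\text{where }g(s,t):=\phi(T_\mu(s,t)).\tag{14}$$

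From now on, $\phi$ is a continuous NCP function. The sets $\{\min(a,b)>0\}$ and $\{\min(a,b)<0\}$ are connected, so $\phi$ has a constant sign on each. Since (14) is linear in $\phi$, we may assume that $\phi>0$ on the first set. We say that $\phi$ *changes sign* if it is negative on the second. Otherwise $\phi\ge0$.

The following notation is used in the rest of the paper. Given $(x,y)$, write $r=r(x,y)$ and

$$z=x-y=\sum_i\lambda_ic_i,\qquad w_\mu(x,y)=\sum_j\sigma_jd_j,\qquad\omega_{ij}=\langle c_i,d_j\rangle.$$

Put

$$(a_{ij},b_{ij}):=T_\mu(\lambda_i,\sigma_j),\qquad\phi_{ij}:=\phi(a_{ij},b_{ij}),\qquad m_{ij}:=\min(a_{ij},b_{ij})=\sigma_j-\delta_\mu(\lambda_i).\tag{15}$$

Since $r=w_\mu(x,y)-\delta_\mu(z)$, Lemma 3.1(b) gives

$$\|r\|^2=\sum_{i,j}\omega_{ij}m_{ij}^2,\qquad\langle\Phi_\mu,r\rangle=\sum_{i,j}\omega_{ij}\phi_{ij}m_{ij},\qquad\langle\Phi_\mu,e\rangle=\sum_{i,j}\omega_{ij}\phi_{ij}.\tag{16}$$

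**Theorem 3.1** *For every continuous NCP function $\phi$ and every $\mu\in[0,\infty]$, the mapping $\Phi_\mu$ is a continuous complementarity function. If $x=\sum_ia_ic_i$ and $y=\sum_ib_ic_i$ for a Jordan frame $\{c_i\}$, then $\Phi_\mu(x,y)=\sum_i\phi(a_i,b_i)c_i$.*

*Proof* Continuity follows from Lemma 3.1(d), which also covers the Löwner operator $\kappa_\mu$. If $x$ and $y$ share the frame $\{c_i\}$, we may take $d_i=c_i$ in (8), and the stated formula follows.

If $r=0$, then $x=z_+$ and $y=-z_-$ share a frame, with $\min(a_i,b_i)=0$ for all $i$. Hence $\Phi_\mu(x,y)=0$.

Conversely, let $\Phi_\mu(x,y)=0$. If $\phi$ changes sign, every term of the second sum in (16) is nonnegative. If $\phi\ge0$, every term of the third sum is nonnegative. In both cases, $m_{ij}=0$ whenever $\omega_{ij}>0$. The first identity in (16) now gives $r=0$. □

The extension of the minimum function is $r$ for every $\mu$. For the scalar EP function and $\mu=\infty$, we have $g(s,t)=s^2/4-t^2+(2/\alpha)(t_-)^2$, so the extension is exactly (4).

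The third identity in (16) also yields real-valued merit functions. If $\phi\ge0$, then $\operatorname{tr}\Phi_\mu$ is nonnegative and vanishes precisely on complementary pairs. Every pointwise inequality between two such scalar functions passes to these traces.

## 4 Smoothness of $\Phi_\mu$

In this section we study $G(u,v):=g[u,v]$ for a general function $g$, and then apply the results to (14). We begin with a Jordan form of the Daleckii–Krein formula. Divided differences of $f$ are denoted by $f^{[l]}$.

**Lemma 4.1** *For each $l\ge0$ there is a mapping $B_l(h;v_0,\dots,v_l)$ into $\mathbb V$, linear in each $v_n$ and a homogeneous polynomial of degree $l$ in $h$, with the following property. For every polynomial $f$ and every $u=\sum_i\lambda_ic_i$,*

$$\frac{d^l}{d\tau^l}f(u+\tau h)\Big|_{\tau=0}=\sum_{i_0,\dots,i_l}f^{[l]}(\lambda_{i_0},\dots,\lambda_{i_l})\,B_l(h;c_{i_0},\dots,c_{i_l}).\tag{17}$$

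*Proof* Let $B_0(h;v_0):=v_0$ and
$$B_{l+1}(h;v_0,\dots,v_{l+1}):=\sum_{n=0}^lB_l\big(h;v_0,\dots,v_{n-1},Q(v_n,v_{n+1})h,v_{n+2},\dots,v_{l+1}\big).$$
For large real $\nu$, the resolvent $S(\tau):=(\nu e-u-\tau h)^{-1}$ satisfies $S'=Q(S,S)h$. By induction, $S^{(l)}=B_l(h;S,\dots,S)$.

Insert $S(0)=\sum_i(\nu-\lambda_i)^{-1}c_i$. The product $\prod_n(\nu-\lambda_{i_n})^{-1}$ is the divided difference of $s\mapsto(\nu-s)^{-1}$, so (17) holds for this function. Expanding in powers of $1/\nu$ and comparing coefficients gives (17) for every monomial. □

**Proposition 4.1** *Let $k\ge0$. If $g$ is of class $C^k$ or $C^{k,1}$, then $G$ is of the same class.*

*Proof* Fix $N>0$, and let $U:=\{(u,v):\|u\|<N,\ \|v\|<N\}$ and $\Sigma:=[-N,N]^2$. For a polynomial $g$ we have

$$\frac{d^k}{d\tau^k}G(u+\tau h,v+\tau\tilde h)\Big|_{\tau=0}=\sum_{l=0}^k\binom kl\sum_{I,J}g^{[l,k-l]}(\lambda_I;\sigma_J)\,B_l(h;c_I)\circ B_{k-l}(\tilde h;d_J).$$

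Here $I$ and $J$ run over index tuples of lengths $l+1$ and $k-l+1$, and $g^{[l,k-l]}$ is the mixed divided difference. For monomials this is (17) combined with the Leibniz rule, and both sides are linear in $g$.

By the Hermite–Genocchi formula, the mixed divided difference is bounded by $\sup_\Sigma|\partial_s^l\partial_t^{k-l}g|$. The frame elements have norm one, so polarization gives

$$\sup_U\|D^kG\|\le C_k\max_{0\le l\le k}\ \sup_\Sigma\big|\partial_s^l\partial_t^{k-l}g\big|,\tag{18}$$

where $C_k$ depends only on $k$ and $\mathbb V$.

If $g\in C^k$, choose polynomials converging to $g$ in $C^k(\Sigma)$. By Lemma 3.1(c), the corresponding mappings converge uniformly to $G$ on $U$. By (18) for the orders $0,\dots,k$, they form a Cauchy sequence in $C^k(U)$. Hence $G\in C^k(U)$, and (18) holds for all $g\in C^k$.

If $g\in C^{k,1}$, its mollifications $g_n$ converge to $g$ in $C^k(\Sigma)$, and their derivatives of order $k+1$ are uniformly bounded on $\Sigma$. By (18), the derivatives $D^kG_n$ have a common Lipschitz constant on the convex set $U$ and converge uniformly to $D^kG$. □

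For semismoothness, we need to follow spectral decompositions along a line.

**Lemma 4.2** *Let $u,h\in\mathbb V$. There are real analytic functions $\lambda_i(\tau)$ and a real analytic complete system of nonzero orthogonal idempotents $c_i(\tau)$ such that $u+\tau h=\sum_i\lambda_i(\tau)c_i(\tau)$. At $\tau=0$, for every $f:\mathbb R\to\mathbb R$,*

$$h_{ii}=\dot\lambda_ic_i,\qquad\sum_if(\lambda_i)\dot c_i=\sum_{i<l,\ \lambda_i\ne\lambda_l}\frac{f(\lambda_i)-f(\lambda_l)}{\lambda_i-\lambda_l}\,h_{il},\tag{19}$$

*where the Peirce components refer to $\{c_i(0)\}$. Moreover, $h_{il}=0$ if $i\ne l$ and $\lambda_i=\lambda_l$.*

*Proof* By Rellich's theorem [24, Theorem II.6.1], we can write $\mathcal L(u+\tau h)=\sum_i\lambda_i(\tau)\Pi_i(\tau)$ with analytic eigenvalues and analytic orthogonal eigenprojections. The eigenvalues are pairwise distinct outside a discrete set of $\tau$. Put $c_i(\tau):=\Pi_i(\tau)e$.

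The unit $e$ is the sum of the spectral idempotents belonging to the distinct eigenvalues of $u+\tau h$. Each of these idempotents is an eigenvector of $\mathcal L(u+\tau h)$ for the corresponding eigenvalue. Outside the discrete set, the nonzero $c_i(\tau)$ are therefore exactly these idempotents. The required algebraic identities extend to all $\tau$ by continuity. The trace of $c_i(\tau)$ is continuous and integer-valued, hence constant, so the vanishing $c_i$ can be discarded.

Differentiating $c_i^2=c_i$ gives $c_i\circ\dot c_i=\dot c_i/2$. Hence $\dot c_i=\sum_{l\ne i}\xi_{il}$ with $\xi_{il}\in\mathbb V_{il}$. Since $\sum_i\dot c_i=0$, we have $\xi_{li}=-\xi_{il}$, and so
$$\sum_if(\lambda_i)\dot c_i=\sum_{i<l}\big(f(\lambda_i)-f(\lambda_l)\big)\xi_{il}.$$
Differentiating the decomposition of $u+\tau h$ now gives $h_{ii}=\dot\lambda_ic_i$ and $h_{il}=(\lambda_i-\lambda_l)\xi_{il}$. The assertions follow. □

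**Proposition 4.2** *If $g$ is semismooth, then so is $G$. If $g$ is strongly semismooth, then so is $G$.*

*Proof* By Proposition 4.1, $G$ is locally Lipschitz. Apply Lemma 4.2 to $u+\tau h$ and to $v+\tau\tilde h$. Since $g$ is locally Lipschitz and directionally differentiable, (8) can be differentiated from the right at $\tau=0$. This gives

$$G'\big((u,v);(h,\tilde h)\big)=\sum_{i,j}g'\big((\lambda_i,\sigma_j);(\dot\lambda_i,\dot\sigma_j)\big)\,c_i\circ d_j+\sum_{i,j}g(\lambda_i,\sigma_j)\big(\dot c_i\circ d_j+c_i\circ\dot d_j\big).\tag{20}$$

We verify (7) at a point $(\bar u,\bar v)$. Subtracting a polynomial from $g$ changes $G$ by a polynomial mapping. We may thus assume that $g(s,t)=0$ whenever $s$ is an eigenvalue of $\bar u$ and $t$ is an eigenvalue of $\bar v$. In particular, $G(\bar u,\bar v)=0$.

Take $h=u-\bar u$ and $\tilde h=v-\bar v$, and let $\varepsilon:=\|(h,\tilde h)\|\to0$. Let $\bar\lambda_i$ and $\bar\sigma_j$ be the eigenvalues of $\bar u$ and $\bar v$ nearest to $\lambda_i$ and $\sigma_j$. These distances are at most $\varepsilon$, and so $g(\lambda_i,\sigma_j)=O(\varepsilon)$. We claim that

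$$\dot\lambda_i=\lambda_i-\bar\lambda_i+O(\varepsilon^2),\qquad h_{il}=O(\varepsilon^2)\quad\text{if }i\ne l\text{ and }\bar\lambda_i=\bar\lambda_l.\tag{21}$$

To see this, fix a polynomial $\chi$ with $\chi(s)=s$ and $\chi'(s)=0$ at every eigenvalue $s$ of $\bar u$. Then $\bar u=\chi(u-h)$. Taylor's formula and Lemma 4.2 give

$$h=u-\chi(u)+\sum_{i\le l}\chi^{[1]}(\lambda_i,\lambda_l)\,h_{il}+O(\varepsilon^2).$$

Here $\chi(\lambda_i)=\bar\lambda_i+O(\varepsilon^2)$, and $\chi^{[1]}(\lambda_i,\lambda_l)=O(\varepsilon)$ when $\bar\lambda_i=\bar\lambda_l$. Taking Peirce components proves (21). The constants are uniform, because the Peirce projections are orthogonal and $\|c_i\|\ge1$. The analogous estimates hold for $\dot\sigma_j$ and $\tilde h$.

By (19), the part of (20) containing $\dot c_i$ equals
$$\sum_j\ \sum_{i<l,\ \lambda_i\ne\lambda_l}\frac{g(\lambda_i,\sigma_j)-g(\lambda_l,\sigma_j)}{\lambda_i-\lambda_l}\,h_{il}\circ d_j.$$
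If $\bar\lambda_i=\bar\lambda_l$, the quotient is bounded and $h_{il}=O(\varepsilon^2)$. Otherwise, both the quotient and $h_{il}$ are $O(\varepsilon)$. This part is therefore $O(\varepsilon^2)$, and so is the part containing $\dot d_j$.

The directional derivative of $g$ is Lipschitz in the direction, with a locally uniform constant. By (21) and the semismoothness of $g$ at $(\bar\lambda_i,\bar\sigma_j)$,
$$g'\big((\lambda_i,\sigma_j);(\dot\lambda_i,\dot\sigma_j)\big)=g'\big((\lambda_i,\sigma_j);(\lambda_i-\bar\lambda_i,\sigma_j-\bar\sigma_j)\big)+O(\varepsilon^2)=g(\lambda_i,\sigma_j)+o(\varepsilon).$$
Thus (20) equals $G(u,v)+o(\varepsilon)$, which is (7). If $g$ is strongly semismooth, each $o(\varepsilon)$ above is $O(\varepsilon^2)$. □

**Theorem 4.1** *For $\mu\in[0,\infty]$, the mapping $\Phi_\mu$ is locally Lipschitz, semismooth or strongly semismooth if and only if $\phi$ has the same property. For $\mu\in(0,\infty]$ and $k\ge0$, it is of class $C^k$ or $C^{k,1}$ if and only if $\phi$ is.*

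*Proof* Necessity follows from $\phi(a,b)=q^{-1}\langle\Phi_\mu(ae,be),e\rangle$.

For $\mu>0$, the function $\kappa_\mu$ is smooth. Hence so are $T_\mu$ and, by Proposition 4.1, $w_\mu$. For $\mu=0$, the function $\kappa_0$ is piecewise linear. Hence $T_0$ and, by Proposition 4.2, $w_0$ are strongly semismooth. In each case the function $g$ in (14) inherits the property in question from $\phi$. Propositions 4.1 and 4.2, together with composition, transfer it to $\Phi_\mu$. □

## 5 Growth of $\Phi_\mu$

We measure growth against the natural residual. For $s\in\mathbb R$, define

$$\Gamma(s):=\inf\Big\{\Big(\sum_{j=1}^q\phi(a_j,b_j)^2\Big)^{1/2}:\ a,b\in\mathbb R^q,\ \|\min(a,b)\|\ge s\Big\},$$
$$\Gamma_\mu^{\mathbb V}(s):=\inf\big\{\|\Phi_\mu(x,y)\|:\ x,y\in\mathbb V,\ \|r(x,y)\|\ge s\big\}.$$

These are the best nondecreasing lower bounds in terms of the natural residual on $\mathbb R^q$ and on $\mathbb V$, respectively. The next theorem compares them, with no assumption on the shape of $\Gamma$.

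**Theorem 5.1** *Let $\phi$ be a continuous NCP function and let $0\le\mu<\infty$. Then*

$$\Gamma\big(s-\mu\sqrt q/2\big)\le\Gamma_\mu^{\mathbb V}(s)\le\Gamma(s)\qquad\text{for all }s.\tag{22}$$

*In particular, $\Gamma_0^{\mathbb V}=\Gamma$ for every Euclidean Jordan algebra of rank $q$.*

*Proof* The upper bound follows from Theorem 3.1 by restricting to pairs with a common frame.

For the lower bound, fix $(x,y)$ and let $g$ be as in (14). By (10) and Lemma 3.1(a), the number $\langle\Phi_\mu(x,y),d_j\rangle$ is a convex combination of values of the continuous function $g(\cdot,\sigma_j)$. It therefore equals $g(s_j,\sigma_j)$ for some $s_j\in\mathbb R$. Put $(a_j,b_j):=T_\mu(s_j,\sigma_j)$. Bessel's inequality gives

$$\|\Phi_\mu(x,y)\|^2\ge\sum_j\langle\Phi_\mu(x,y),d_j\rangle^2=\sum_j\phi(a_j,b_j)^2.$$

Since $\min(a_j,b_j)=\sigma_j-\delta_\mu(s_j)$, we have

$$r-\sum_j\min(a_j,b_j)\,d_j=\sum_j\delta_\mu(s_j)\,d_j-\delta_\mu(z).$$

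Both terms on the right have their eigenvalues in $[0,\mu/2]$, so each lies within $\mu\sqrt q/4$ of $(\mu/4)e$. Hence $\|\min(a,b)\|\ge\|r\|-\mu\sqrt q/2$. It follows that $\|\Phi_\mu(x,y)\|\ge\Gamma(\|r\|-\mu\sqrt q/2)$. Since $\Gamma$ is nondecreasing, this proves (22). □

For $\mu>0$, Theorem 5.1 gives no lower bound at small residuals. That range is covered by the next result.

**Theorem 5.2** *Let $\phi$ be a continuous NCP function, $\mu\in[0,\infty]$ and $\gamma>0$.*

(a) *Let $p\ge1$ if $\phi$ changes sign, and $p\ge2$ otherwise. Let $R\in(0,\infty]$, and suppose that $|\phi(a,b)|\ge\gamma|\min(a,b)|^p$ whenever $|\min(a,b)|\le R+\mu/2$. Then*
$$\|\Phi_\mu(x,y)\|\ge\gamma\,q^{(1-p)/2}\,\|r(x,y)\|^p\qquad\text{whenever }\|r(x,y)\|\le R.\tag{23}$$
*If $R=\infty$ and $\gamma$ is the best scalar constant, then the constant in (23) is best possible.*

(b) *If $\phi$ changes sign and $\gamma|\min(a,b)|\le|\phi(a,b)|\le\gamma'|\min(a,b)|$ on $\mathbb R^2$, then*
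$$\gamma\|r(x,y)\|\le\|\Phi_\mu(x,y)\|\le\gamma'\|r(x,y)\|\qquad\text{for all }x,y\in\mathbb V.$$

*Proof* (a) We have $m_{ij}=\langle r,d_j\rangle+\langle\delta_\mu(z),d_j\rangle-\delta_\mu(\lambda_i)$. Therefore

$$|m_{ij}|\le\|r\|+\mu/2,\tag{24}$$

so the scalar hypothesis applies at every point $(a_{ij},b_{ij})$. The numbers $\omega_{ij}/q$ are probability weights. If $\phi$ changes sign, (16) and Jensen's inequality give
$$\|\Phi_\mu\|\,\|r\|\ge\gamma\sum_{i,j}\omega_{ij}|m_{ij}|^{p+1}\ge\gamma q\big(\|r\|^2/q\big)^{(p+1)/2}.$$
If $\phi\ge0$, they give
$$\sqrt q\,\|\Phi_\mu\|\ge\gamma\sum_{i,j}\omega_{ij}|m_{ij}|^p\ge\gamma q\big(\|r\|^2/q\big)^{p/2}.$$
Both inequalities yield (23). For $x=ae$ and $y=be$, inequality (23) reduces to the scalar one, which proves optimality.

(b) Write $\phi(a,b)=\hat\phi(a,b)\min(a,b)$ with $\gamma\le\hat\phi\le\gamma'$. Then $g(s,t)=\hat\phi(T_\mu(s,t))\,(t-\delta_\mu(s))$. By Lemma 3.1(c), $\Phi_\mu=Mr$ for a self-adjoint operator $M$ with eigenvalues in $[\gamma,\gamma']$. □

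As an instance of (b), take the generalized Fischer–Burmeister function $a+b-(|a|^\nu+|b|^\nu)^{1/\nu}$ with $\nu>1$. It is homogeneous and nondecreasing in each variable, so its quotient by $\min(a,b)$ lies between $2-2^{1/\nu}$ and $2+2^{1/\nu}$. It is also concave, hence semismooth. Its extensions (14) are therefore semismooth and obey the same two constants on every symmetric cone.

The following example shows that the finiteness of $\mu$ matters for slowly growing functions, and that the condition $p\ge2$ in Theorem 5.2(a) cannot be dropped.

*Example 5.1* In the three-dimensional Lorentz algebra, distinct primitive idempotents $c$ and $d$ can be chosen arbitrarily close. Let $x=N(d-c)$ and $y=N(d+c)$ with $N>0$. Then $z=-2Nc$, $w_\infty=Nd$ and $r=N(d-c)$. For an NCP function $\phi(a,b)=\theta(\min(a,b))$, formula (5) gives
$$\Phi_\infty(x,y)=\theta(N)(d-c\circ d)+\theta(-N)(c-c\circ d).$$
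If $\theta=\operatorname{arsinh}$, then $\Phi_\infty=\theta(N)(d-c)$. With $\|d-c\|=N^{-1/2}$ and $N\to\infty$, we get $\|r\|\to\infty$ but $\Phi_\infty\to0$. If $\theta(t)=|t|^p$ and $N=1$, then $\Phi_\infty=r^2$. Thus (23) fails for $p<2$ as $d\to c$.

Theorem 5.2 also gives a sharp bound of Tseng's type for the function from which we started.

**Corollary 5.1** *The EP function (4) satisfies*
$$\|\phi_\alpha(x,y)\|\ge(1-\alpha/2)\,q^{-1/2}\,\|r(x,y)\|^2\qquad\text{for all }x,y\in\mathbb V,$$
*and the constant is best possible.*

*Proof* Let $a\le b$ be real. If $a+b\ge0$, then $|\phi_\alpha(a,b)|=|ab|\ge a^2$. If $a+b<0$, then
$$\phi_\alpha(a,b)=(1-\alpha/2)a^2+\frac{(b+(1-\alpha)a)^2}{2\alpha}.$$
The last term vanishes at $(a,b)=(-1,1-\alpha)$, so the best scalar constant is $1-\alpha/2$. Apply Theorem 5.2(a) to $-\phi_\alpha$ with $p=2$ and $\mu=R=\infty$. □

## 6 Coerciveness of $\Psi_\mu$

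We now consider the merit function $\Psi_\mu(\zeta):=\frac12\|\Phi_\mu(\zeta,F(\zeta))\|^2$, under two conditions on the scalar function.

(A1) $|\phi(a^n,b^n)|\to\infty$ whenever $|\min(a^n,b^n)|\to\infty$.

(A2) $|\phi(a^n,b^n)|\to\infty$ whenever $\inf_n\min(a^n,b^n)>0$ and $\max(a^n,b^n)\to\infty$.

The minimum, Fischer–Burmeister and implicit Lagrangian functions satisfy (A1). The EP functions and the penalized Fischer–Burmeister function [25] satisfy both conditions.

If $\|\min(a,b)\|\ge s$ in $\mathbb R^q$, then some component of $\min(a,b)$ has absolute value at least $s/\sqrt q$. Hence (A1) implies $\Gamma(s)\to\infty$ as $s\to\infty$. For finite $\mu$, Theorem 5.1 then gives

$$\|r(x^n,y^n)\|\to\infty\quad\Longrightarrow\quad\|\Phi_\mu(x^n,y^n)\|\to\infty.\tag{25}$$

**Lemma 6.1** *Suppose that $F$ is continuous and has the uniform Jordan P-property, or that $F(\zeta)=L\zeta+b$ where $L$ has the $R_0$-property. Then $\|r(\zeta,F(\zeta))\|\to\infty$ as $\|\zeta\|\to\infty$.*

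*Proof* Put $r=r(\zeta,F(\zeta))$. In the first case, we compare $\zeta$ with the point $r$ itself. By (6), $(\zeta-r)\circ(F(\zeta)-r)=0$. Hence
$$\rho\|\zeta-r\|^2\le\lambda_{\max}\big[(\zeta-r)\circ(F(\zeta)-F(r))\big]=\lambda_{\max}\big[(\zeta-r)\circ(r-F(r))\big]\le\|\zeta-r\|\,\|r-F(r)\|.$$
Thus $\|\zeta\|\le\|r\|+\|r-F(r)\|/\rho$. By the continuity of $F$, the right-hand side is bounded when $r$ is bounded.

In the second case, homogeneity and compactness give $\|r(\zeta,L\zeta)\|\ge\gamma\|\zeta\|$ for some $\gamma>0$. The projection is nonexpansive, so $\|r\|\ge\gamma\|\zeta\|-\|b\|$. □

**Theorem 6.1** *Let $\phi$ be a continuous NCP function satisfying* (A1)*, and let $\mu<\infty$. Then $\Psi_\mu$ is coercive under either hypothesis of Lemma 6.1.*

*Proof* Combine Lemma 6.1 with (25). □

Lemma 6.1 also applies to the implicit Lagrangian $\phi_{\rm MS}$ of [6, 9], with parameter $0<\alpha\ne1$. By [9, Lemma 4.2], applied to each simple factor, $\|\phi_{\rm MS}(x,y)\|\ge\gamma\|r(x,ty)\|^2$ for $t=\min(\alpha,1/\alpha)$ and some $\gamma>0$. Applying Lemma 6.1 to $tF$ shows that its merit function is coercive for every continuous $F$ with the uniform Jordan P-property. The additional Lipschitz or angle condition in [9, Theorem 4.2] is therefore not needed.

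For strictly feasible monotone problems, the natural residual need not be coercive. The next theorem shows that the finer growth condition (A2) also remains effective after extension.

**Theorem 6.2** *Let $\phi$ be a continuous NCP function satisfying* (A1) *and* (A2)*, and let $\mu<\infty$. If $F$ is monotone and (1) is strictly feasible, then $\Psi_\mu$ is coercive.*

*Proof* Suppose that $\Psi_\mu$ is bounded along a sequence with $\|\zeta\|\to\infty$. We omit the sequence index and write $x=\zeta$ and $y=F(\zeta)$. By (25), $r$ is bounded. By (6), $\|z\|\to\infty$.

Let $\hat\zeta$ and $\eta$ be as in Definition 2.1(iv). Monotonicity and (6) give
$$\langle|z|,r\rangle+\|r\|^2=\langle x,y\rangle\ge\langle x,F(\hat\zeta)\rangle+\langle\hat\zeta,y\rangle-\langle\hat\zeta,F(\hat\zeta)\rangle\ge\eta\operatorname{tr}|z|-O(1).$$
Using (9) and $\operatorname{tr}|z|\ge\|z\|$, we obtain eventually
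$$\sum_{i,j}\omega_{ij}\,\frac{|\lambda_i|}{\|z\|}\,m_{ij}\ge\frac\eta2.$$
The first two factors of each term lie in $[0,1]$, and the third is bounded by (24). Along a subsequence, there are therefore fixed indices $i,j$ and a constant $\varepsilon_0>0$ such that $\omega_{ij}$, $|\lambda_i|/\|z\|$ and $m_{ij}$ are all at least $\varepsilon_0$.

In particular $|\lambda_i|\to\infty$, so $\delta_\mu(\lambda_i)\to\mu/2$. Since $\delta_\mu\le\mu/2$, we have eventually
$$m_{lj}=m_{ij}+\delta_\mu(\lambda_i)-\delta_\mu(\lambda_l)>0\qquad\text{for every }l.$$
Hence every $\phi_{lj}$ is positive, and (10) gives $\|\Phi_\mu\|\ge\langle\Phi_\mu,d_j\rangle\ge\varepsilon_0\phi_{ij}$. But $\min(a_{ij},b_{ij})\ge\varepsilon_0$ and $\max(a_{ij},b_{ij})=m_{ij}+|\lambda_i|\to\infty$. By (A2), $\phi_{ij}\to\infty$, which is a contradiction. □

## 7 Nonsingularity of the Jacobian

In this section $F$ is continuously differentiable, and $H_\mu(\zeta):=\Phi_\mu(\zeta,F(\zeta))$ with $\mu\in[0,\infty]$. We first consider solutions of (1).

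**Theorem 7.1** *Let $\phi$ be a continuous NCP function that changes sign. Suppose that it is continuously differentiable, with nonzero gradient, near each of its zeros other than the origin. Let $\zeta^*$ solve (1), with $\zeta^*+F(\zeta^*)\in\operatorname{int}\mathcal K$. Then $H_\mu$ is differentiable at $\zeta^*$, and $H_\mu'(\zeta^*)=MA$, where $M$ is positive definite and $A$ is the Jacobian of $\zeta\mapsto r(\zeta,F(\zeta))$ at $\zeta^*$.*

*Proof* Near $(a_0,0)$ with $a_0>0$, the quotient $\hat\phi=\phi/\min$ equals $\int_0^1\partial_b\phi(a,tb)\,dt$. The number $\partial_b\phi(a_0,0)$ is positive, because $\partial_a\phi(a_0,0)=0$ and the gradient does not vanish. The other half-axis is treated in the same way. Thus $\hat\phi$ extends to a positive continuous function on $\mathbb R^2\setminus\{0\}$. Put $\hat\phi(0,0):=1$.

As in Theorem 5.2(b), $\Phi_\mu=M(x,y)r(x,y)$ with $M(x,y)$ positive definite. At the solution, $|z|=\zeta^*+F(\zeta^*)$ is invertible. Hence $r$ is differentiable there, and none of the points $(a_{ij},b_{ij})$ is the origin. By Lemma 3.1(d), $M$ is continuous there. Since $r$ vanishes at the solution, the product is differentiable, with the stated derivative. □

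If moreover $\phi$ and $F$ are of class $C^{1,1}$, $\mu>0$ and $A$ is nonsingular, then Theorems 4.1 and 7.1 give local quadratic convergence of Newton's method for $H_\mu=0$.

The last theorem provides a path to the solution set, of the kind used in continuation methods [23]. For the negative of the EP function, it is the central path.

**Theorem 7.2** *Let $\phi$ be a continuous NCP function that changes sign. Suppose that it is continuously differentiable, with positive partial derivatives, on the open positive quadrant. Let $F$ be monotone, and let (1) be strictly feasible with margin $\eta$. Then, for $0<\tau<\phi(\eta,\eta)$, the equation $H_\mu(\zeta)=\tau e$ has a unique solution $\zeta(\tau)$, and $H_\mu$ has a nonsingular Jacobian there. The path $\zeta(\tau)$ is continuous and remains bounded as $\tau\downarrow0$, and its cluster points as $\tau\downarrow0$ solve (1).*

*Proof* Define $t_\tau\in(0,\eta)$ by $\phi(t_\tau,t_\tau)=\tau$. On each line $a-b=s$, the equation $\phi=\tau$ has exactly one solution. At this solution, $\min(a,b)$ has a value $m(s)\in(0,t_\tau]$, and $a+b=\ell(s):=|s|+2m(s)$. By the implicit function theorem, $\ell$ is of class $C^1$, with
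$$\ell'=\frac{\partial_b\phi-\partial_a\phi}{\partial_a\phi+\partial_b\phi}\in(-1,1).$$

The quotient $(\phi(a,b)-\tau)/(a+b-\ell(a-b))$ extends to a positive continuous function on $\mathbb R^2$. In the variables (13), its denominator is $2t+\kappa_\mu(s)-\ell(s)$. Lemma 3.1(c) and (d) give

$$\Phi_\mu(x,y)-\tau e=M(x,y)\big(x+y-\ell(x-y)\big),\tag{26}$$

with $M$ continuous and positive definite.

By (11), the Löwner operator $\ell$ is nonexpansive, with a Lipschitz constant less than one on each bounded set. By monotonicity, increments of $\zeta-F(\zeta)$ have norm at most that of the corresponding increments of $\zeta+F(\zeta)$. These two facts prove uniqueness.

At a solution, (26) shows that the Jacobian of $H_\mu$ is $M[I+F'-D\ell(z)(I-F')]$, where $\|D\ell(z)\|<1$. Monotonicity gives $\|(I+F')h\|\ge\max\{\|(I-F')h\|,\|h\|\}$ for all $h$. The Jacobian is therefore nonsingular.

We next prove existence. By Minty's theorem [26], $\zeta\mapsto\zeta+F(\zeta)$ is a bijection of $\mathbb V$. The mapping that sends $\zeta+F(\zeta)$ to $\zeta-F(\zeta)$ is nonexpansive. For $0<\varepsilon<1$, the contraction principle therefore gives $x=\zeta$ and $y=F(\zeta)$ with $x+y=(1-\varepsilon)\ell(z)$. With $\xi:=(1-\varepsilon)m(z)$, this means that
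$$x-\xi=z_+-\tfrac\varepsilon2|z|,\qquad y-\xi=-z_--\tfrac\varepsilon2|z|.$$
These two elements have a nonpositive inner product. The eigenvalues of $\xi$ lie in $[0,t_\tau]$, so $\hat\zeta-\xi$ and $F(\hat\zeta)-\xi$ are bounded and belong to $(\eta-t_\tau)e+\mathcal K$. Expanding $\langle x-\hat\zeta,y-F(\hat\zeta)\rangle\ge0$ yields

$$(\eta-t_\tau)\|z\|\le C\varepsilon\|z\|+C,\tag{27}$$

with $C$ independent of $\varepsilon$ and $\tau$. Thus $z$ and $\zeta$ remain bounded as $\varepsilon\downarrow0$. By (26), any cluster point solves $H_\mu(\zeta)=\tau e$.

Estimate (27) also holds with $\varepsilon=0$. Hence $\zeta(\tau)$ is bounded on every interval $(0,\tau_1]$ with $\tau_1<\phi(\eta,\eta)$. The remaining assertions follow from uniqueness, the continuity of $H_\mu$ and Theorem 3.1. □

## 8 Conclusions

Formula (14) extends every continuous NCP function to every symmetric cone. Within the stated ranges of $\mu$, the smoothness and semismoothness of the extension, its growth relative to the natural residual, and the coerciveness of its merit function follow from properties of a function of two real variables. In particular, every nondecreasing lower bound in terms of the natural residual on $\mathbb R^q$, such as those of [8], holds unchanged for $\Phi_0$ on each symmetric cone of rank $q$.

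There are three limitations. The construction reproduces the natural residual and the EP function (4), but we do not claim that it reproduces other established formulas. The constants in Sect. 4 may depend on the algebra. Finally, we have not shown that the absence of stationary points other than solutions carries over from the NCP; Sect. 7 treats the Jacobian only at strictly complementary solutions and along a continuation path.

## References

1. Galántai, A.: Properties and construction of NCP functions. Comput. Optim. Appl. **52**, 805–824 (2012)
2. Chen, J.-S.: Complementarity Functions in Optimization. Manuscript, National Taiwan Normal University (2025)
3. Tseng, P.: Merit functions for semi-definite complementarity problems. Math. Program. **83**, 159–185 (1998)
4. Gowda, M.S., Sznajder, R., Tao, J.: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. **393**, 203–232 (2004)
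5. Kong, L.C., Xiu, N.H.: New smooth C-functions for symmetric cone complementarity problems. Optim. Lett. **1**, 391–400 (2007)
6. Kong, L.C., Tunçel, L., Xiu, N.H.: Vector-valued implicit Lagrangian for symmetric cone complementarity problems. Asia-Pac. J. Oper. Res. **26**, 199–233 (2009)
7. Kong, L.C., Tunçel, L., Xiu, N.H.: Monotonicity of Löwner operators and its applications to symmetric cone complementarity problems. Math. Program. **133**, 327–336 (2012)
8. Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37 (1996)
9. Pan, S.H., Chen, J.-S.: Growth behavior of two classes of merit functions for symmetric cone complementarity problems. J. Optim. Theory Appl. **141**, 167–191 (2009)
10. Bi, S., Pan, S.H., Chen, J.-S.: The same growth of FB and NR symmetric cone complementarity functions. Optim. Lett. **6**, 153–162 (2012)
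11. Chang, Y.-L., Yang, C.-Y., Nguyen, C.T., Chen, J.-S.: Novel constructions of complementarity functions associated with symmetric cones. J. Nonlinear Convex Anal. (2023)
12. Birman, M.S., Solomyak, M.: Double operator integrals in a Hilbert space. Integral Equ. Oper. Theory **47**, 131–168 (2003)
13. Aleksandrov, A.B., Nazarov, F.L., Peller, V.V.: Functions of noncommuting self-adjoint operators under perturbation and estimates of triple operator integrals. Adv. Math. **295**, 1–52 (2016)
14. Nussbaum, M., Szkoła, A.: The Chernoff lower bound for symmetric quantum hypothesis testing. Ann. Stat. **37**, 1040–1057 (2009)
15. Heinävaara, O.: Tracial joint spectral measures. arXiv:2310.03227 (2023)
16. Chen, X., Qi, H., Tseng, P.: Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems. SIAM J. Optim. **13**, 960–985 (2003)
17. Sun, D., Sun, J.: Löwner's operator and spectral functions in Euclidean Jordan algebras. Math. Oper. Res. **33**, 421–445 (2008)
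18. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
19. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
20. Sun, D., Sun, J.: Semismooth matrix-valued functions. Math. Oper. Res. **27**, 150–169 (2002)
21. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
22. Tao, J., Gowda, M.S.: Some P-properties for nonlinear transformations on Euclidean Jordan algebras. Math. Oper. Res. **30**, 985–1004 (2005)
23. Chen, X., Tseng, P.: Non-interior continuation methods for solving semidefinite complementarity problems. Math. Program. **95**, 431–474 (2003)
24. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
25. Chen, B., Chen, X., Kanzow, C.: A penalized Fischer–Burmeister NCP-function. Math. Program. **88**, 211–216 (2000)
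26. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
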